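# Informational Size in Unit-Capacity School Choice: Exact Values for TTC and DA, and a Threshold for IA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The informational size of a matching mechanism is the worst-case number of preference and priority entries that must be disclosed to secure one student's assignment. Feng and Liu (2024) use it to rank immediate acceptance (IA), top trading cycles (TTC) and deferred acceptance (DA). We study markets with $n$ students, at least $n$ unit-capacity schools, and complete strict lists. For $n\ge4$, we compute the size exactly for TTC and DA at every rank $k$ of the assigned school, and up to an additive $O(n)$ for IA. Classical IA needs the least information of the three when $k\le\log_2n-1$. Contrary to the earlier ranking, it needs the most when $k\ge\log_2n+3$. For $n\ge3$, the advantage of TTC over DA extends to every stable mechanism. For $n\ge6$ and $2\le k\le n$, the least size of a stable mechanism is exactly $n^2-k$, but no single stable mechanism attains all these values. Thus no most-informative stable mechanism exists in these markets, which answers a question of Feng and Liu.

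# 1 Introduction

A student who wants to check her school assignment has to learn something about other students' preferences and about schools' priorities. Following Mount and Reiter (1974), Feng and Liu (2024) measure this burden by the total length of the initial segments of the lists that she must see. Their main result (Theorem 2) concerns heterogeneous priorities. It asserts that IA needs less information than both TTC and DA, and that TTC needs less than DA exactly when there are at least four students.

Their argument counts the entries used in selected runs of each algorithm. Such a count does not show that the entries are all necessary, or that no other problem needs more. We prove both kinds of bounds for unit-capacity schools, the setting in which their calculations are carried out. For $n\ge4$, the sizes for a student who receives her $k$-th choice are as follows.

| | $k=1$ | $2\le k\le n-1$ | $k=n$ |
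|---|---|---|---|
| TTC | $(n-1)^2$ | $n^2-n$ | $n^2-n$ |
| DA | $n^2-1$ | $n^2+n-2-\max\{k,3\}$ | $n^2-n$ |
| IA | $2n-3$ | see Theorem 2 | $\frac32n^2+O(n)$ |

These results strengthen one part of the earlier theorem and correct the others. First, TTC is more informative than every stable mechanism, not only DA. This holds already for $n=3$, so there is no reversal in small markets. Second, the gap between TTC and DA is only linear in $n$: DA needs about half of the $(2n-3)(n-1)$ entries previously attributed to it. Third, the advantage of IA ends at rank $\log_2n+O(1)$, and at lower-ranked schools IA is the most demanding of the three. We also show that, for $n\ge6$, no stable mechanism is best at all ranks.

## 1.1 Illustrative Example

There are four students $1,2,3,i$ and four schools $a,b,c,o$. The preferences begin

$$R_1:a,o\qquad R_2:b,o\qquad R_3:a,c,o\qquad R_i:b,c,a,o.$$

The priority lists of $a,b,c$ end with $(1,3)$, $(2,i)$ and $(3,i)$, respectively.

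Under IA, students $1,2,3$ receive $a,b,c$, and $i$ receives $o$. If any of the three moved $o$ up one place, she would take it. So $i$ must see $1+1+2$ preference entries. If $a$, $b$ or $c$ exchanged its last two students, the displaced student would take $o$. So $i$ must also see nine priority entries, for a total of 13.

Under DA, twelve entries always suffice to secure $i$'s last choice. List each of the other three students and three schools down to its partner. By stability, an unmatched pair appears in at most one of its two members' lists, and $i$ appears in none of these schools' lists. The six unmatched pairs therefore cost at most six entries, and the three matched pairs cost six more. These entries also show that no other student prefers $o$ to her own school, so nobody can take it from $i$.

## 1.2 Related Literature

The measure and the questions are due to Feng and Liu (2024). A pair secured under DA is essentially a *finalizable* match in the sense of Tamaki (2016), who shows that recognizing such matches is coNP-complete. Rastegari et al. (2014) study the analogous notion for partial orders.

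Ng and Hirschberg (1990), Segal (2007) and Gonczarowski et al. (2019) prove quadratic lower bounds for finding or verifying stable matchings. Bounds on the order of growth cannot rank our mechanisms, since all three have quadratic size for $k\ge2$. Gonczarowski and Thomas (2024) compare TTC and DA by bit complexity when priorities are known. Bampis et al. (2024) study competitive query algorithms when one side's lists are known. Bansal et al. (2026) ask which priority claims an admissions procedure has to check.

We use three existing ideas. Verifying stability by dividing the unmatched pairs between the two sides appears in Segal (2007). The cycles in Lemma 2 are the rotations, or stable improvement cycles, of Gusfield and Irving (1989) and Erdil and Ergin (2008). Gonczarowski and Thomas (2024) and Bampis et al. (2024) also use this structure of stable matchings to verify optimality. Finally, our lower bounds use the standard relation between sensitivity and certificate size (Nisan, 1991).

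# 2 Model

## 2.1 Preliminary Definitions

There are $n\ge3$ students and $m\ge n$ schools, each with one seat. A *problem* $\Gamma$ specifies a complete strict preference list $R_j$ for each student $j$ and a complete strict priority list $\succ_s$ for each school $s$. Everyone is acceptable to everyone, and the lists are otherwise unrestricted.

A student and a school *block* a matching $\mu$ if the student prefers the school to her assignment, and the school is empty or ranks her above its holder. A matching is *stable* if no pair blocks it. A *mechanism* $f$ assigns a matching to every problem, and it is stable if all these matchings are. Appendix A recalls IA, TTC and DA.

## 2.2 Measurements

Fix a student $i$ and her list $R_i$. As in Feng and Liu (2024, Appendix B), her own list is free, and we compare mechanisms at each rank of her assignment.

A *partial problem* $A$ of $\Gamma$ consists of a prefix, possibly empty, of every other list. Its size $I(A)$ is the sum of the prefix lengths. A *completion* of $A$ is a problem that agrees with these prefixes and with $R_i$. We say that $A$ *secures* $(i,o)$ under $f$ if $f$ assigns $i$ to $o$ in every completion.

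Let $o$ be the $k$-th school in $R_i$. The *informational size at rank $k$* is

$$IS_k(f)=\max_{\Gamma:\,f_i(\Gamma)=o}\ \min\{I(A): A\text{ is a partial problem of }\Gamma\text{ securing }(i,o)\}.$$

The inner minimum is the one prescribed in Appendix C.2 of Feng and Liu (2024). It is absent from the display in their Section 2.2, but without it the whole problem would qualify and all mechanisms would tie. Only ranks $k\le n$ occur under the mechanisms we consider.

We call $f$ *more informative* than $g$ if $IS_k(f)\le IS_k(g)$ for all $k$, with at least one strict inequality.

# 3 Main Results

We begin with a student who receives her first choice.

**Lemma 1.** *If $n\ge4$, then*

$$IS_1(IA)=2n-3,\qquad IS_1(TTC)=(n-1)^2,\qquad IS_1(DA)=n^2-1.$$

*Proof.* See Appendices B.1–B.3. □

At the other ranks, the size of TTC is constant, while that of DA weakly decreases in $k$.

**Theorem 1.** *If $n\ge4$ and $2\le k\le n$, then $IS_k(TTC)=n^2-n$ and*

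$$IS_k(DA)=\begin{cases}n^2+n-2-\max\{k,3\}&\text{if }k<n,\\ n^2-n&\text{if }k=n.\end{cases}$$

*Proof.* See Appendices B.1 and B.2. □

Thus TTC needs strictly less information than DA at every rank $k<n$. Under DA, at most $n^2-k$ entries show that the matching is stable. About $n$ further entries may be needed to show that no stable matching is better for $i$.

**Theorem 2.** *Let $n\ge4$, $1\le k\le n$, and $h=\max\{k-\log_2n,0\}$.*

*(i) With an absolute implied constant,*

$$IS_k(IA)=(1-2^{1-k})n^2+hn-\tfrac12h^2+O(n).$$

*(ii) If $k\le\log_2n-1$, then $IS_k(IA)<IS_k(TTC)<IS_k(DA)$.*

*(iii) If $k\ge\log_2n+3$ or $k=n$, then $IS_k(TTC)\le IS_k(DA)<IS_k(IA)$.*

*Proof.* See Appendix B.3. □

For every $n\ge4$, IA is therefore incomparable with both TTC and DA. The threshold arises because a contest between a school's two lowest-priority students can force disclosure of $n-1$ entries. Such contests place at most half of the remaining students in each round, so about $\log_2n$ rounds are needed before nearly every school has held one.

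If one also maximizes over $k$, the sizes of TTC, DA and IA are $n^2-n$, $n^2+n-5$ and $\frac32n^2+O(n)$.

# 4 Discussion

## 4.1 Most-informative Stable Mechanisms

A stable mechanism is *most-informative* if it minimizes $IS_k$ among stable mechanisms for every $k$. Feng and Liu (2024, Section 5) leave the identification of such a mechanism open.

**Theorem 3.**

*(i) If $n\ge3$, then TTC is more informative than every stable mechanism.*

*(ii) If $n\ge6$ and $2\le k\le n$, then $\min_{f\text{ stable}}IS_k(f)=n^2-k$.*

*(iii) If $n\ge6$ and $2\le k\le n-3$, then no stable mechanism attains this minimum at both $k$ and $k+1$. In particular, no stable mechanism is most-informative.*

*Proof.* See Appendix B.4. □

## 4.2 Robustness to Skipping Filled Schools

The algorithm in Appendix A.1 of Feng and Liu (2024) lets students skip filled schools, whereas their discussion of favoring higher ranks concerns classical IA. Write $IA^+$ for the skipping version, also known as the adaptive Boston mechanism. In large markets it loses its advantage at the third choice.

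**Proposition 1.** *Let $n\ge4$. Then $IS_1(IA^+)=2n-3$ and $IS_2(IA^+)\le\frac34n^2+2n$. Uniformly over $3\le k\le n$, we have $IS_k(IA^+)\ge\frac{17}{16}n^2-O(n)$.*

*Proof.* See Appendix B.5. □

# 5 Conclusion

With unit capacities, TTC is more informative than any stable mechanism, although its margin over DA is only linear. The position of IA depends on the rank of the assignment. We have not determined the linear term for IA when $k\ge2$, and Theorem 2 leaves its position open for at most four ranks near $\log_2n$. The best stable mechanism at rank one, and the exact sizes for schools with several seats, also remain open.

# Appendices

## Appendix A  Matching Mechanisms

**IA.** In round $t$, each unassigned student applies to her $t$-th choice. Each vacant school permanently admits its highest-priority applicant. Under $IA^+$, she applies instead to her best vacant school.

**TTC.** Each remaining student points to her best remaining school, and each remaining school points to its best remaining student. The students in a cycle receive the schools to which they point, and the cycle is removed. The outcome does not depend on the order in which cycles are removed (see Gonczarowski and Thomas, 2024, Lemma B.2).

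**DA.** Students propose in order of preference, and each school holds its best proposal so far. The outcome is stable, and every student weakly prefers it to every other stable matching (Gale and Shapley, 1962). DA is also strategy-proof: no student obtains a better school by changing her own list (Dubins and Freedman, 1981; Roth, 1982).

## Appendix B  Omitted Proofs

Throughout, $o$ is $i$'s assignment. Position $\ell$ of a list is *pivotal* if some change to that list alone preserves its first $\ell-1$ entries and changes $i$'s assignment. Every securing partial problem must then contain at least $\ell$ entries of that list. To *swap at* an entry is to exchange it with the next entry.

Our examples use only $i$'s first $n$ schools, named to agree with $R_i$. All students rank any other schools last, so stable matchings fill exactly these $n$ schools. Displayed preference lists continue arbitrarily. In a priority list, leading dots stand for all unnamed students, in a fixed order. Unspecified priorities are arbitrary.

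### B.1 Proof of Lemma 1 and Theorem 1: TTC

This argument is valid for all $n\ge3$.

**Upper bound.** Remove cycles one at a time. Number the students, and separately the schools, in order of removal, with $i$ last in her cycle. To disclose a cycle, reveal each member's list down to the entry to which it points. This costs at most $t$ entries for the $t$-th student and for the $t$-th school. An initial sequence of disclosed cycles can be removed in the same order in every completion.

If $i$ has number $t<n$, disclose all cycles through hers. This costs at most $t(t+1)-t\le(n-1)^2$.

Otherwise, consider a moment when $c\ge1$ students remain and point to distinct schools. Each of them will receive the school to which she points. Disclose the earlier cycles and these students' pointers. This costs at most

$$(n-c)(n-c+1)+(c-1)(n-c+1)=(n-1)(n-c+1).$$

The moment before the last cycle qualifies, which gives the bound $n^2-n$. If $k=1$, we can take $c\ge2$: when $i$ is alone in the last cycle, the moment before the preceding cycle also qualifies, because she points to $o$ throughout. This gives $(n-1)^2$.

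**Lower bound.** Let $i=n$ and $o=s_n$. Give every school the priority $1,\dots,n$, and let $R_t:s_1,\dots,s_t,o$ for $t<n$. If $k\ge2$, let $i$ prefer $s_{n-1}$ to $o$.

Consider repeatedly removing a student and a school that rank each other first among those remaining. Both TTC and every stable mechanism match all pairs removed in this way. In the present problem, $t$ is matched with $s_t$. In each of the following changes, the first $t-1$ pairs are still removed first.

- If student $t<n$ swaps at $s_t$, she receives $o$.
- If $s_t$ swaps at $t$, where $t\le n-2$, then $t+1$ receives $s_t$ and $t$ receives $o$.
- If $k\ge2$ and $s_{n-1}$ swaps at $t=n-1$, then $i$ receives $s_{n-1}$.

The pivotal positions sum to $(n-1)^2$ for $k=1$ and to $n^2-n$ for $k\ge2$. These lower bounds hold for TTC and for every stable mechanism. □

### B.2 Proof of Lemma 1 and Theorem 1: DA

Let $\mu$ be a stable matching that gives $i$ her $k$-th choice. A student *desires* the schools she prefers to her own. Let $D_s$ be the set of students who desire $s$, and let $d_s=|D_s|$. Call $s$ *contested* if $d_s>0$. By stability, all students are matched and all contested schools are filled.

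For contested $s$, let $b(s)$ be the highest-priority member of $D_s$, and draw an arrow $s\to\mu(b(s))$. Call a filled school *frozen* if it has the same holder under DA as under $\mu$.

The partial problem $B(\mu)$ reveals the list of each student other than $i$, and of each contested school, down to its partner. To *extend* a contested school $s$ is to reveal its list down to $b(s)$.

**Lemma 2.**

*(a) In every completion of $B(\mu)$, the matching $\mu$ is stable and has the same sets $D_s$. Extending $s$ also fixes $b(s)$. If some filled school is uncontested, then $B(\mu)$ with $e$ extensions has size at most $n^2-k+e$.*

*(b) Every uncontested filled school is frozen, and so is every school whose arrow leads to a frozen school.*

*(c) If the arrows contain a cycle, then giving each school $s$ on it to $b(s)$ yields a stable matching. Hence $\mu$ is the DA matching if and only if there is no cycle, and in that case some filled school is uncontested.*

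*Proof.* (a) The student prefixes determine each $D_s$. The school prefixes place $\mu(s)$ above all of $D_s$, and an extension identifies the first member of $D_s$.

The student prefixes have total length $n-k+\sum_sd_s$. A contested school reveals at most $n-d_s$ entries, or $n-d_s+1$ if extended. With at most $n-1$ contested schools, the total is at most $n-k+n(n-1)+e$.

(b) Under DA, each student keeps her school or receives one she desires. So DA fills the same $n$ schools, and a school $s$ that changes hands goes to a member of $D_s$. If $b(s)$ keeps her own school, she would block any such change.

(c) The movers improve, so no student desires a new school. Each school that changes hands goes to the best of those who desired it. The new matching is therefore stable. If there is no cycle, every path ends at an uncontested filled school, and (b) shows that all filled schools are frozen. □

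**Upper bounds.** Let $\mu$ be the DA matching. If $k=1$, then $B(\mu)$ secures $(i,o)$, because DA cannot make $i$ worse off than a stable matching does. If $k=n$, all filled schools other than $o$ are contested. So $o$ is uncontested, and $B(\mu)$ again suffices.

For other $k$, order the filled schools $s_1,\dots,s_n$ so that every arrow leads to a higher index. Call the holder of $s_t$ student $t$. Let $A$ be $B(\mu)$ with all contested schools among $s_2,\dots,s_{n-1}$ extended. In every completion, $s_n,\dots,s_2$ are successively frozen, and hence so is $s_1$. Thus $A$ secures $(i,o)$, and

$$I(A)\le n^2+n-2-k.\tag{1}$$

It remains to save one entry when $k=2$. Let $x$ be $i$'s first choice and $w=\mu(x)$. It suffices to freeze either $o$ or $x$. If the path from one of them has at most $n-2$ schools, then $n-3$ extensions do this, as required.

Otherwise $\{o,x\}=\{s_1,s_2\}$, $b(s_t)=t+1$ for $2\le t<n$, and $b(s_1)\in\{2,3\}$. If $b(s_1)=3$, the labels 1 and 2 are interchangeable. We may therefore assume that one of the following holds:

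- (I) $o=s_2$;
- (II) $o=s_1$ and $b(o)=w=2$.

In case (I), if $w$ does not desire $o$, extend only $s_3,\dots,s_{n-1}$. Then $s_3,\dots,s_n$ are frozen, so $w$ keeps $x$. In case (II), if student 3 does not desire $o$, extend only $s_2$ and $s_4,\dots,s_{n-1}$. If $i$ then received $x$, student 3 would remain at $s_3$ and block with $x$. Both subcases use $n-3$ extensions.

In the remaining subcases, we may assume equality in (1). Every school prefix in $A$ then attains its bound from Lemma 2(a). These prefixes show that each contested school $s$ ranks all students outside $D_s$ above $D_s$, and that $s_1$ ranks its holder last among the students outside $D_{s_1}$.

We shorten $A$ by one entry and construct a stable matching $\nu$ in an arbitrary completion. For $y\notin\{o,x\}$, let $u$ be the index with $y=s_u$, or let $u=n$ if $y$ is empty. To *send* a student to $y$ is to give her $y$ and to give $s_{t-1}$ to student $t$ for $4\le t\le u$.

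- *Case (I), where $w$ desires $o$.* Delete the last revealed entry of student 3. Its replacement in the completion is not $o$, which she desires. If it is not $x$, send her there. If it is $x$, give her $x$ and send $w$ to the school following $x$ in $R_w$, which is not $o$.
- *Case (II), where 3 desires $o$.* Extend $o$ and delete the last revealed entries of both $w$ and 3. The replacement for $w$'s entry is not $o$. If it is not $x$, send $w$ there and give $x$ to 3. Otherwise leave $w$ at $x$ and send 3 to her replacement entry, which is neither $o$ nor $x$.

Every new holder of a school $s$ is either $b(s)$ or a student outside $D_s$. No student desires a new school, except that $w$ desires $x$ when she is displaced in case (I). In that event $3\notin D_x$, so $3\succ_xw$. Hence $\nu$ is stable, and $\nu(i)=o$.

Now apply Lemma 2(b) to $\nu$. The school $y$ to which a student was sent is frozen, since it is uncontested or lies on the unchanged path $s_u\to\dots\to s_n$. In the four alternatives above, that student is the highest-priority student desiring $o$, $x$, $o$ and $x$, respectively. So $o$ or $x$ is frozen, and DA assigns $i$ to $o$. This proves $IS_2(DA)\le n^2+n-5$.

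**Lower bounds.** Appendix B.1 covers $k=n$. In each problem below, $\mu(t)=s_t$ is stable and its arrows have no cycle, so it is the DA matching.

*Rank $k=1$.* Let $i=3$ and $o=s_3$. Take

$$R_1:s_1,o\qquad R_2:s_1,s_2,o\qquad R_4:s_2,o,s_4,s_1\qquad R_t:s_{t-1},s_t,o\quad(t\ge5),$$

$$\succ_{s_1}:\dots,1,2\qquad \succ_{s_2}:\dots,2,4\qquad \succ_{s_t}:\dots,t,t+1\quad(3\le t<n).$$

Let one student other than $i$, or one school other than $s_n$, swap at its partner. Then $\mu$ is no longer stable.

However, a stable matching containing $(i,o)$ would have to equal $\mu$. Each student other than 3 and 4 outranks $i$ at $o$, so she must receive a school listed before $o$. This places 1 at $s_1$ and 2 at $s_2$. Student 4 outranks 1 at $s_1$, so she must receive $s_4$. Each $t\ge5$ then receives $s_t$, by induction.

All these positions are therefore pivotal. They sum to $(2n-2)+(n-1)^2=n^2-1$.

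*Rank $k=2$.* Again let $i=3$ and $o=s_3$. Take

$$R_1:s_1,o\qquad R_2:s_1,s_3,\dots,s_{n-1},s_2,s_n\qquad R_3:s_2,o,$$

$$R_4:o,s_4,s_1\qquad R_t:s_{t-1},s_t,o\quad(t\ge5),$$

$$\succ_{s_1}:\dots,1,2\qquad \succ_{s_2}:\dots,2,3\qquad \succ_{s_t}:\dots,t,t+1,2\quad(3\le t<n).$$

Let $\nu_t$ be obtained from $\mu$ by giving $s_t$ to 2 and $s_{u-1}$ to $u$ for $3\le u\le t$. It gives $i$ her first choice.

- If $s_t$ swaps at $t+1$, where $3\le t<n$, then $\nu_t$ is stable.
- If student 2 or school $s_2$ swaps at its partner, then $\nu_n$ is stable.
- If student 4 or school $s_1$ swaps at its partner, then no stable matching containing $(i,o)$ places 1 at $s_1$, since 4 or 2 would block. But if 1 is not at $s_1$, she blocks with $o$.
- If student $t=1$ or $t\ge5$ swaps at $s_t$, strategy-proofness denies her every school now listed before $o$. She outranks $i$ at $o$, so $i$ does not receive $o$.

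Each change alters $i$'s assignment. The pivotal positions sum to $(3n-6)+(n-1)^2=n^2+n-5$.

*Ranks $3\le k<n$.* Let $i=1$ and $o=s_1$. Take

$$R_1:s_2,\dots,s_k,o\qquad R_2:o,s_2,s_3\qquad R_3:s_4,\dots,s_{n-1},s_2,s_3,o,$$

$$R_4:o,s_3,s_4,s_2\qquad R_t:s_{t-1},s_t,o\quad(t\ge5),$$

$$\succ_o:\dots,1,2,4\qquad \succ_{s_2}:\dots,2,3,1\qquad \succ_{s_3}:\dots,3,4,1.$$

For $4\le t<n$, the priority of $s_t$ ends with $t,t+1,3,1$ if $t\le k$, and with $t,t+1,3$ otherwise. The range $s_4,\dots,s_{n-1}$ is empty when $n=4$.

Suppose that $s_t$ swaps at $t+1$, where $2\le t<n$. For $t=2,3$, this creates a cycle through $o$. For $t\ge4$, it creates the cycle $s_3\to\dots\to s_t\to s_3$. Once that cycle is executed, student 3 no longer desires $s_2$, and $o\to s_2\to o$ is a cycle. In every case, Lemma 2(c) gives a stable matching that is better for $i$.

The position of $s_t$ in $R_t$ is pivotal for $t=3$ and $t\ge5$, by strategy-proofness as before. Suppose that student 4 swaps at $s_4$ and that $i$ still receives $o$. By strategy-proofness, 4 does not receive $s_3$. Since she outranks 2 and 3 at $s_2$, neither of them receives $s_2$. Then 3 does not receive $s_3$, since 2 would block. Nor does she receive $s_t$ for $4\le t<n$, since $t+1$ would block. So 3 blocks with $o$, a contradiction.

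The pivotal positions found so far sum to $(n-2)(n-1)-(k-3)$ for the schools and to $3n-7$ for the students. Their total is $n^2-2-k$. We show that the two remaining lists, $R_2$ and $\succ_o$, need $n$ entries together.

Swapping at 1 in $\succ_o$ lets student 2 block any matching containing $(i,o)$. So $\succ_o$ needs $n-2$ entries. Now consider

$$\nu(1)=s_3,\quad\nu(2)=s_n,\quad\nu(3)=s_2,\quad\nu(4)=o,\quad\nu(t)=s_{t-1}\ \ (t\ge5),$$

which is better for $i$ than $\mu$. It is stable if $R_2$ is changed to begin with $s_n$, so $R_2$ needs at least one entry. It is also stable if $R_2$ begins with $o,s_n$ and $\succ_o$ ends with $1,4,2$. So prefixes of lengths $1$ and $n-2$ do not suffice together. The total is at least $n^2+n-2-k$. □

### B.3 Proof of Lemma 1 and Theorem 2: IA

**Rank one.** If nobody else ranks $o$ first, the other $n-1$ first choices secure $(i,o)$. Otherwise $i$ has some position $\ell\le n-1$ in $\succ_o$. Reveal these $\ell$ entries and the first choices of the $\ell-1$ students above her. This costs at most $2n-3$.

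Conversely, let $\succ_o$ end with $i,j$, and let only these two students rank $o$ first. Position $n-1$ of $\succ_o$ and the first positions of the other $n-2$ students are pivotal. So $IS_1(IA)=2n-3$. From now on, let $k\ge2$.

**Upper bound.** Let $u_t$ be the number of students unassigned at the start of round $t$. Let $n-v_t$ be the number of schools that, before round $t$, admitted one of two or more simultaneous applicants. Put $v=v_k$.

We have $1\le u_t\le v_t$ for $t\le k$, and $v_{t+1}\ge v_t-u_t/2\ge v_t/2$. Also, $i$'s first $t-1$ choices are filled before round $t$. Hence, for $t\le k$,

$$v\ge n2^{1-k},\qquad u_t\le\min\{n-t+1,\ 2^{k-t}v\}.$$

Reveal the other students' applications in rounds $1,\dots,k$. Also reveal $n-1$ entries of $\succ_o$ and of the lists of the $n-v$ schools just counted. This fixes the first $k-1$ rounds and the admission of $i$ in round $k$. The size is at most

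$$U=\sum_{t=1}^k(u_t-1)+(n-1)(n+1-v).$$

If $2^{k-1}\le n$, the sum is at most $n+(2^{k-1}-1)v$. Therefore

$$U\le n^2+n-(n-2^{k-1})v\le(1-2^{1-k})n^2+2n.\tag{2}$$

If $2^{k-1}>n$, split the sum into three ranges:

- The terms with $t\le h$ total at most $\int_0^h(n-z)\,dz=hn-h^2/2$.
- There are at most $1+\log_2v\le v$ terms with $h<t\le h+\log_2v$, and each is at most $n-1$.
- The later terms are bounded by a geometric series with sum less than $2n$.

Thus $U\le n^2+hn-h^2/2+2n$. Since $n^22^{1-k}<n$ in this case, the upper bound in (i) follows.

**Lower bound.** Take integers $n=u_1>u_2\ge\dots\ge u_k\ge1$ such that $u_{t+1}\ge u_t/2$ for $t<k$, and $u_t\le n-t$ for $2\le t<k$. We construct a problem round by round.

- In round 1, divide the students into $n-u_2$ groups of size at least two.
- In round $t$, where $2\le t<k$, form $u_t-u_{t+1}$ disjoint groups of two unassigned students. Every other unassigned student applies to a filled school she has not tried. Such a school exists because $n-u_t\ge t$.
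- In each of these rounds, every group applies to its own new school, other than $o$. That school ranks the group last, with a student other than $i$ first within the group.
- In round $k$, student $i$ applies to $o$, which ranks her last. Any other unassigned students apply to untried schools other than $o$. This is possible if $k<n$, and there are no such students if $k=n$.

Every student other than $i$ lists $o$ immediately after her last application above. Swapping at that application makes her apply to $o$ by round $k$, so its position is pivotal. If a group's school swaps at its winner, that student is rejected and applies to $o$ in the next round. So the winner's position is pivotal too.

The winner of a group of size $g$ has position $n+1-g$. Adding all these positions gives

$$IS_k(IA)\ge\sum_{t=1}^k(u_t-1)+(n-1)(n-u_k)-(2u_2-n).\tag{3}$$

If $2^{k-2}<n$, take $u_t=\lceil n2^{1-t}\rceil$. This sequence is admissible because $u_2\le n-2$ and it decreases strictly until it reaches one. Then (3) is at least $(1-2^{1-k})n^2-O(n)$, while $h<2$.

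If $2^{k-2}\ge n$, take the admissible sequence

$$u_t=\max\{1,\min\{n-t,2^{k-t}\}\}\qquad(2\le t\le k).$$

Here $u_k=1$ and $u_t\ge n-t$ for $t\le h$. So (3) is at least $n^2+hn-h^2/2-O(n)$. This proves (i).

**The comparisons.** If $2\le k\le\log_2n-1$, then (2) is at most $n^2-2n$. With Lemma 1 and Theorem 1, this proves (ii).

Under either hypothesis of (iii), the second sequence applies, with $u_2=n-2$ and $u_3=n-3$. Then (3) becomes

$$IS_k(IA)\ge n^2-k+\sum_{t=4}^ku_t.$$

For $k=n$, this exceeds $n^2-n$. For $\log_2n+3\le k<n$, we have $k\ge6$, and it suffices to show that the sum is at least $n-1$. If $2^{k-4}\le n-4$, then $u_t=2^{k-t}$ for all $t\ge4$, and the sum is $2^{k-3}-1\ge n-1$. Otherwise it is at least $u_4+u_{k-1}+u_k=(n-4)+2+1$. □

### B.4 Proof of Theorem 3

Let $f$ be a stable mechanism.

**Part (i).** Appendix B.1 gives $IS_k(f)\ge IS_k(TTC)$ for every $k$. For a strict inequality, take students $i,r,g_1,\dots,g_{n-2}$ and lists

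$$R_i:c_1,\dots,c_{n-2},o,z\qquad R_r:o,z,c_1\qquad R_{g_t}:c_t,o,$$

$$\succ_{c_t}:\dots,g_t,i\qquad\succ_o:\dots,i,r,$$

where $z$ ranks $r$ first. By Lemma 2(c), the DA matching $\mu$ consists of $(i,o)$, $(r,z)$ and the pairs $(g_t,c_t)$. In any stable matching, neither $i$ nor $r$ does better. If $i$ received $z$, then $r$ would block with $z$. So $f$ assigns $i$ to $o$.

Let one student other than $i$, or one school other than $z$, swap at its partner. This makes $\mu$ unstable. Yet a stable matching containing $(i,o)$ must place every $g_t$ at $c_t$, and so must equal $\mu$. All these positions are pivotal, and therefore

$$IS_{n-1}(f)\ge n+(n-1)^2=n^2-(n-1)>IS_{n-1}(TTC).$$

**Part (ii), upper bound.** Fix $k$. Consider the mechanism that selects a stable matching giving $i$ her $k$-th choice and having an uncontested filled school, whenever one exists. Otherwise it selects the DA matching.

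By Lemma 2(c), this mechanism gives $i$ her $k$-th choice only in the first case. If $\mu$ is the selected matching, Lemma 2(a) shows that the first case applies in every completion of $B(\mu)$. So its size at rank $k$ is at most $n^2-k$.

**Part (ii), lower bound.** Ranks $n$ and $n-1$ have been covered. Fix $2\le k\le n-3$. We construct a problem $\Gamma^p$ for rank $k$ and a problem $\Gamma^q$ for rank $k+1$.

The students are $i,j,r,v,w,g_1,\dots,g_{n-5}$, and the schools are $p,q,x,y,z,c_1,\dots,c_{n-5}$. The following lists are identical in the two problems:

$$R_i:c_1,\dots,c_{k-2},x,p,q,y\qquad R_j:c_1,\dots,c_{n-5},x,p,q,y,z,$$

$$R_v:q,y,x,c_1\qquad R_r:p,z,c_1,$$

$$\succ_x:\dots,v,i,j\qquad\succ_y:\dots,j,v\qquad\succ_z:\dots,r,j\qquad\succ_q:\dots,i,w,v,j.$$

In both, $\succ_{c_t}$ ends with $g_t,j,i$ if $t\le k-2$, and with $g_t,j$ otherwise. The problems differ as follows.

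| | $R_w$ | $R_{g_t}$ | $\succ_p$ | $o=\mu(i)$ | $\mu(w)$ |
|---|---|---|---|---|---|
| $\Gamma^p$ | $q,y,c_1$ | $c_t,p$ | $\dots,w,i,r,j$ | $p$ | $q$ |
| $\Gamma^q$ | $q,p,c_1$ | $c_t,q$ | $\dots,w,r,i,j$ | $q$ | $p$ |

In both, $\mu$ also contains $(v,x)$, $(j,y)$, $(r,z)$ and the pairs $(g_t,c_t)$. It is stable. Each of these schools other than $z$ is contested and has its holder in position $n-d_s$. Hence $I(B(\mu))$ equals $n^2-k$ in $\Gamma^p$ and $n^2-k-1$ in $\Gamma^q$.

*Step 1: every stable matching contains $(i,o)$.* In $\Gamma^p$, the arrows are $c_t\to y\to x\to p\to z$ and $q\to x$. In $\Gamma^q$, they are $c_t\to y\to x\to q\to p\to z$. So $\mu$ is the DA matching in both, and no student does better in any stable matching.

If $j$ received $z$, then $r$ would block. So $j$ keeps $y$. Both $i$ and $w$ outrank $j$ at $y$. In $\Gamma^q$, student $i$ therefore keeps $q$. In $\Gamma^p$, student $w$ keeps $q$, and then $i$ keeps $p$ because she outranks $w$ at $q$.

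*Step 2: after any one of the following changes, no stable matching contains $(i,o)$.*

- A school other than $z$, or a student $g_t$, swaps at its partner.
- One of $v,w,r$ moves $c_1$ to just before her partner.
- Student $j$ and school $z$ both swap at their partners.

Each change makes $\mu$ unstable. It suffices to show that a stable matching containing $(i,o)$ would equal $\mu$.

Each $g_t$ outranks $i$ at $o$, so she must receive $c_t$. Each of $v,w,r$ outranks $g_1$ at $c_1$, so she must receive a school that precedes $c_1$ in her original list. Student $j$ cannot receive $x$, since $i$ would block. Thus $v$ receives $x$.

In $\Gamma^q$, this forces $w$ to $p$, $r$ to $z$ and $j$ to $y$. In $\Gamma^p$, it forces $r$ to $z$, leaving $q$ and $y$ for $w$ and $j$. Since $w$ prefers $q$ to $y$ and outranks $j$ at $q$, she receives $q$. The matching is $\mu$ in both cases.

*Step 3: counting.* By Steps 1 and 2, a partial problem securing $(i,o)$ under $f$ contains every prefix of $B(\mu)$, except possibly that of $j$. It also contains at least $n-1$ entries of $R_j$ or of $\succ_z$. In $B(\mu)$, these two lists contribute exactly $n-1$ entries. So its size is at least $I(B(\mu))$. This proves (ii).

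**Part (iii).** Suppose that $IS_k(f)=n^2-k$ and $IS_{k+1}(f)=n^2-k-1$. Then $\Gamma^p$ and $\Gamma^q$ have securing partial problems $A^p$ and $A^q$ that attain the bound in Step 3. In particular, $A^p$ reveals only the first entries of $R_w$ and of each $R_{g_t}$, and $A^q$ reveals $\succ_p$ only down to $w$.

Take $\Gamma^q$ and replace $\succ_p$ by its version in $\Gamma^p$. The resulting problem is a completion of both $A^p$ and $A^q$. So $f$ assigns $i$ to both $p$ and $q$, a contradiction. □

### B.5 Proof of Proposition 1

The first rounds of IA and $IA^+$ coincide, which settles $k=1$.

For $k=2$, student $i$ is admitted in round 2. Suppose that $F$ schools are filled in round 1. At most $n/2$ of them have several applicants. Reveal their priorities, the priority of $o$, and each student's list down to her last application in the first two rounds. This costs at most

$$(n/2+1)n+n+(n-F)F\le\tfrac34n^2+2n.$$

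For $k\ge3$, put $T=\min\{k,\lceil\log_2n\rceil+1\}\ge3$. In each round $t<T$, divide the $u_t=\lceil n2^{1-t}\rceil$ unassigned students into pairs, with one triple if $u_t$ is odd. Give each group a new school, with priorities as in Appendix B.3. In round $T$, student $i$ applies to $o$, which ranks her last, and any others apply to another vacant school.

Every student other than $i$ lists all schools filled before round $t$ ahead of her round-$t$ application, and lists $o$ just after her last application. Student $i$ lists her first $T-1$ applications, then $k-T$ other filled schools, and then $o$. This is possible because $k>T$ implies that $n-1$ schools are filled before round $T$.

As in Appendix B.3, the positions of the winners and of the other students' last applications are pivotal. Count only the schools filled in the first two rounds, the students admitted in round 2, and the students other than $i$ who reach round 3. They contribute at least

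$$(n-u_3)(n-2)+(u_2-u_3)(n-u_2)+(u_3-1)(n-u_3)\ge\left(\tfrac34+\tfrac18+\tfrac3{16}\right)n^2-O(n),$$

which is $\frac{17}{16}n^2-O(n)$. □
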